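# Limits of Input-Delay Compensation under Matched Time-Varying Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

The largest parametric uncertainty that feedback can tolerate under an input delay is studied. The plant has Hurwitz nominal dynamics, one input, a measured state, a constant delay $\tau$, and matched parameters that are bounded in norm but not in rate. Networks of $N$ copies of the plant, coupled through the uncertainty, are also treated. A linear compensator tolerates every uncertainty bound below $1/\gamma(\tau)$, where $\gamma(\tau)$ is an explicit finite-horizon $\mathcal L_2$ gain.

This value is compared with the limit over all deterministic causal controllers, including nonlinear and adaptive ones. As $N\to\infty$, that limit converges to exactly $1/\gamma(\tau)$. For every $N\ge2$, it is at most $90/\gamma(\tau)$. For a single plant, it exceeds $1/\gamma(\tau)$ by at most a large universal constant times the squared overshoot of the nominal dynamics. For a single first-order plant whose nominal pole tends to zero, the critical product of delay and uncertainty bound is asymptotically between $\pi/2$ and $\frac32\ln3$.

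## 1 Introduction

An input delay forces a controller to act on a forecast of the state. With an exact model, predictor feedback compensates a delay of any length [2, 3]. When the parameters vary unpredictably, the forecast is in error, and known designs trade the length of the delay against the size of the uncertainty. A recent example for switched systems is given in [5].

Nguyen and Dankowicz [1] studied this trade-off in the $\mathcal L_1$ adaptive framework [4]. They placed a compensation delay in the state predictor and derived a sufficient stability condition involving an $\mathcal L_1$ norm. They left open an explicit estimate of the admissible input delay and of the admissible delay mismatch. Behind these questions lies a more basic one: how much could any controller achieve for their plant, however fast it adapts?

Classical results supply a lower bound. The optimal $\mathcal H_\infty$ sensitivity of a delay system is the norm of a Volterra operator [6, 7, 8], and the small-gain theorem turns it into a robustness guarantee. Converse results that cover nonlinear or time-varying controllers are known for dynamic uncertainty [9, 10]. Such uncertainty can store a signal and release it later. A parameter cannot, because its effect vanishes whenever the state does.

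For time-varying parameters, the situation is less clear. Nonlinear feedback can outperform linear feedback [11]. Without feedback, the small-gain bound is exact for complex gains [14], but a matrix conjecture that would have made it necessary up to a constant for real gains is false [12, 13].

In this paper, we prove converse results for time-varying parameters, in the spirit of the feedback-capability program of Xie and Guo [15]. Let $\theta_N^*(\tau)$ be the supremum of the uncertainty bounds that a deterministic causal controller can tolerate for $N$ coupled copies of the plant in [1]. With $\gamma(\tau)$ the gain defined in (3) and $\kappa$ the overshoot defined in (4), we show that
$$
1\le\gamma(\tau)\,\theta_N^*(\tau)\le
\begin{cases}
1+C_0N^{-1}\ln N, & N\ge2,\\
90, & N\ge2,\\
C\kappa^2, & N=1.
\end{cases}
$$
Here $C_0$ depends on the plant and the delay, while $C$ is universal. The upper bounds hold even if the controller knows the delay and measures the parameters in real time. To our knowledge they are new. The lower bound is classical in substance. We include it in a form that gives a closed-form range for the delay mismatch.

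Section 2 states the problem, and Section 3 constructs the linear compensator. Sections 4, 5 and 6 establish the three upper bounds. Section 7 evaluates explicit bounds for a first-order plant and for the example in [1]. Section 8 concludes.

## 2 The Open-Loop Plant

Let $A_m\in\mathbb R^{n\times n}$ be Hurwitz, let $0\ne b\in\mathbb R^n$, and let $\tau>0$. We study
$$
\dot x_k(t)=A_mx_k(t)+b\big(u_k(t-\tau)+\theta_k^\top(t)x(t)+\sigma_k(t)\big),\qquad k=1,\dots,N, \tag{1}
$$
where $x=(x_1,\dots,x_N)\in\mathbb R^{nN}$ and $u(t)=0$ for $t<0$. The case $N=1$ is the plant of [1].

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. The matrix $\Theta(t)$ with rows $\theta_k^\top(t)$ is *admissible* if it is measurable and $|\Theta(t)|\le\theta_b$. Set
$$
v(t):=u(t-\tau),\qquad w(t):=\Theta(t)x(t).
$$
Outside Section 3 we take $\sigma=0$.

A *causal controller* assigns to each $x(0)$ a Borel map $\Theta\mapsto u$, between spaces of locally integrable functions, such that $u|_{[0,t]}$ depends only on $\Theta|_{[0,t]}$. This includes every well-posed, measurable, deterministic feedback of the state and the parameters. In particular,
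$$
v|_{[0,t+\tau]}\ \text{ is determined by }\ \Theta|_{[0,t]}. \tag{2}
$$
The controller is *stabilizing* if $x$ is bounded for each $x(0)$ and each admissible $\Theta$. Let $\theta_N^*(\tau)$ be the supremum of the $\theta_b$ for which a stabilizing controller exists. It is nonincreasing in $\tau$, since a controller may delay its own output.

Let $H(s):=(sI-A_m)^{-1}b$, $h(t):=e^{A_mt}b$, and $b^*:=b^\top/|b|^2$. Since $H$ does not vanish on the imaginary axis, there is a unique scalar real rational function $W$, with poles and zeros in the open left half-plane, such that
$$
|W(\mathrm i\omega)|=|H(\mathrm i\omega)|\quad(\omega\in\mathbb R),\qquad \lim_{s\to\infty}sW(s)=|b|.
$$
Let $g$ be its impulse response, and define
$$
\mathcal G:\mathcal L_2(0,\infty)\to\mathcal L_2(0,\tau),\qquad \mathcal Gz:=(g*z)|_{(0,\tau)},\qquad \gamma=\gamma(\tau):=\|\mathcal G\|>0. \tag{3}
$$
The filter $U:=H/W$ is stable and proper, and it is an isometry on $\mathcal L_2(0,\infty)$. Finally, let
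$$
\kappa:=\sup_{t\ge0}|e^{A_mt}|. \tag{4}
$$
Thus $\kappa=1$ whenever $A_m+A_m^\top\le0$.

## 3 Nonadaptive Compensator

This section shows that $\theta_N^*(\tau)\ge1/\gamma(\tau)$. Given a compensation delay $\hat\tau>0$, a command $y_d$, and a stable, strictly proper, real rational filter $F$, let each subsystem use
$$
u_k(s)=-F(s)\Big(b^*(sI-A_m)x_k(s)-e^{-\hat\tau s}u_k(s)\Big)+y_{d,k}(s). \tag{5}
$$
This law needs only the measured state. With a first-order low-pass filter, its feedback part is that of the reference system in [1].

### 3.1 Delay-dependent stability condition

Let $f:=\|H(1-e^{-\hat\tau s}F)\|_{\mathcal H_\infty}$. The stability condition is
$$
\theta_bf+|\tau-\hat\tau|\,\|sF\|_{\mathcal H_\infty}<1. \tag{6}
$$

**Lemma 1.** *For every $\varepsilon>0$, the filter can be chosen so that $f<\gamma(\hat\tau)+\varepsilon$.*

*Proof.* Sarason's theorem [6] states that, for an inner function $B$, the minimum of $\|W-BQ\|_{\mathcal H_\infty}$ over $Q\in\mathcal H_\infty$ is the norm of the compression of $W$ to $\mathcal H_2\ominus B\mathcal H_2$. For $B=e^{-\hat\tau s}$ this norm is $\gamma(\hat\tau)$. Take a minimizer $Q$. For $\nu>0$, put $J(s)=(1+\nu s)^{-3}$ and $F_\nu(s)=e^{-\hat\tau\nu}J(s)Q(s+\nu)/W(s)$. Then
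$$
W(s)\big(1-e^{-\hat\tau s}F_\nu(s)\big)=\big[W(s)-J(s)W(s+\nu)\big]+J(s)\,(W-BQ)(s+\nu).
$$
The bracket tends to zero uniformly as $\nu\to0$, because $W$ is strictly proper. The last term has norm at most $\gamma(\hat\tau)$.

The function $(s+1)F_\nu$ is analytic in the right half-plane and continuous on its closure, including infinity. It is therefore a uniform limit of polynomials in $(1-s)/(1+s)$. Dividing such a polynomial by $s+1$ gives a rational filter. Replacing it by $\frac12\big(F(s)+\overline{F(\bar s)}\big)$ makes it real without increasing $f$. ∎

### 3.2 Transient performance of the compensator

**Theorem 1.** *Suppose that (6) holds. There are $K,\alpha>0$, independent of $N$, such that the closed loop (1), (5) satisfies*
$$
|x(t)|\le K\big(e^{-\alpha t}|x(0)|+\|\sigma\|_{\mathcal L_\infty}+\|y_d\|_{\mathcal L_\infty}\big) \tag{7}
$$
*for every admissible $\Theta$. In particular, $\theta_N^*(\tau)\ge1/\gamma(\tau)$ for all $N$.*

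*Proof.* Put $\eta=w+\sigma$ and $D=(e^{-\tau s}-e^{-\hat\tau s})F$. Equations (1) and (5) give
$$
u_k=\frac{y_{d,k}-F\eta_k-Fb^*x_k(0)}{1+D},
$$
$$
x_k=\Phi\eta_k+\frac{He^{-\tau s}}{1+D}\big(y_{d,k}-Fb^*x_k(0)\big)+(sI-A_m)^{-1}x_k(0),
$$
where $\Phi=H(1-e^{-\hat\tau s}F)/(1+D)$. On $\operatorname{Re}s\ge0$ we have $|D|\le|\tau-\hat\tau|\,\|sF\|_{\mathcal H_\infty}$. Hence (6) yields $\sup|D|<1$ and $\theta_b\sup|\Phi|<1$ there. Since $H$ and $F$ are stable and strictly proper, both inequalities persist on $\operatorname{Re}s\ge-2\alpha$ for some $\alpha>0$. We take $\alpha$ so small that $A_m+2\alpha I$ is also Hurwitz.

Let $\|z\|_t^2:=\int_0^te^{-2\alpha(t-r)}|z(r)|^2dr$. We have $\|\eta\|_t\le\theta_b\|x\|_t+\|\sigma\|_t$. Causality and Parseval's identity then bound $\|x\|_t$, $\|\eta\|_t$ and $\|v\|_t$ by expressions of the form on the right of (7). The Cauchy–Schwarz inequality, applied to $x_k=e^{A_mt}x_k(0)+h*(v_k+\eta_k)$, gives (7).

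The last assertion follows from Lemma 1 with $\hat\tau=\tau$. ∎

## 4 Exact Limit for Large Networks

We next show that no controller improves on Theorem 1 uniformly in the size of the network.

**Theorem 2.** *There is a constant $C_0$, depending on $A_m$, $b$ and $\tau$, such that*
$$
\gamma(\tau)\,\theta_N^*(\tau)\le1+C_0\frac{\ln N}{N}\qquad(N\ge2).
$$
*Consequently, $\theta_N^*(\tau)\to1/\gamma(\tau)$ as $N\to\infty$.*

The proof superposes pulses of the adjoint system. Each pulse interacts with the control for only $\tau$ units of time, so the controller learns its sign too late. We first construct one pulse.

**Lemma 2.** *There are $K,c>0$ with the following property. For each $L\ge\tau+1$, there is a Lipschitz function $p:[0,\infty)\to\mathbb R^n$, vanishing on $[L,\infty)$, such that $\phi:=b^\top p$ and $q:=-\dot p-A_m^\top p$ satisfy*
$$
\phi=0\ \text{ on }[\tau,\infty),\qquad \|\phi\|_2=\gamma,\qquad \|q\|_2\le1+Ke^{-cL}.
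$$
*Moreover, $\phi^2$ and $|q|^2$, extended by zero to negative times, have total variation at most $K$.*

*Proof.* Since $\mathcal G$ is compact, there is a real unit vector $\psi$ with $\mathcal G\mathcal G^*\psi=\gamma^2\psi$. This equation implies that $\psi\in C^1[0,\tau]$. Extend $\psi$ by zero and set $q_0=U\psi$. Then $\|q_0\|_2=1$, the function $q_0$ is piecewise $C^1$, and $q_0$ and $\dot q_0$ decay exponentially. Define
$$
p_0(t)=\int_t^\infty e^{A_m^\top(r-t)}q_0(r)\,dr,
$$
so that $-\dot p_0-A_m^\top p_0=q_0$. On the imaginary axis, $\overline H^\top U=\overline W$. Hence $b^\top p_0=\mathcal G^*\psi$ on $[0,\infty)$. This function has norm $\gamma$ and vanishes after time $\tau$.

Multiply $p_0$ by a translate of a fixed smooth cutoff that equals one before $L-1$ and zero after $L$. The product has all the stated properties. ∎

*Proof of Theorem 2.* Let $\delta=L/N$, and suppose that
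$$
(1+Ke^{-cL})^2+K\delta<\theta_b^2(\gamma^2-K\delta). \tag{8}
$$
We show that no controller is stabilizing.

For $j\in\mathbb Z$, put $t_j=j\delta$, and let $k(j)\in\{1,\dots,N\}$ be congruent to $j$ modulo $N$. Given signs $\epsilon_j$ and a number $\rho\in(0,1)$, define for $t\ge0$
$$
\Pi(t)=\sum_j\epsilon_j\rho^j\phi(t-t_j)\,e_{k(j)},\qquad
Q(t)=\sum_j\epsilon_j\rho^j\,e_{k(j)}\otimes q(t-t_j),
$$
where the $e_k$ are the coordinate vectors of $\mathbb R^N$.

At any time, at most $N$ consecutive pulses are active, and they occupy different subsystems. Thus $|\Pi|$ and $|Q|$ do not depend on the signs. The same staggering gives minimum-shift keying its constant envelope.

A Riemann sum of mesh $\delta$ differs from the integral by at most $\delta$ times the total variation. Therefore $\Pi(t)\ne0$ and
$$
\frac{|Q(t)|^2}{|\Pi(t)|^2}\le\rho^{-2N}\,\frac{(1+Ke^{-cL})^2+K\delta}{\gamma^2-K\delta}.
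$$
By (8), we can fix $\rho<1$ so that $\Theta:=\Pi Q^\top/|\Pi|^2$ is admissible for all signs. With this choice,
$$
\Pi^\top w=Q^\top x. \tag{9}
$$

Set $\epsilon_j=1$ for $j\le0$, and take $x(0)=\sum_{j\le0}\rho^je_{k(j)}\otimes p(-t_j)$. This vector is nonzero because $\Pi(0)\ne0$. Writing $k=k(j)$, define
$$
c_j=\begin{cases}
p(-t_j)^\top x_k(0), & j\le0,\\[1mm]
p(0)^\top x_k(t_j)+\displaystyle\int_{t_j}^{t_j+\tau}\phi(t-t_j)v_k(t)\,dt, & j\ge1.
\end{cases}
$$
By (2), for $j\ge1$ the number $c_j$ is determined by the signs that precede $\epsilon_j$. We may therefore choose these signs recursively so that $\epsilon_jc_j\ge0$.

Along (1),
$$
\frac{d}{dt}\big[p(t-t_j)^\top x_k\big]=-q(t-t_j)^\top x_k+\phi(t-t_j)(v_k+w_k).
$$
Integrate from $\max\{t_j,0\}$ to infinity. For $j\le0$, the term containing $v_k$ vanishes because $v=0$ on $[0,\tau)$. In all cases,
$$
c_j=\int_0^\infty\big(q(t-t_j)^\top x_k-\phi(t-t_j)w_k\big)\,dt.
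$$
If $x$ were bounded, these identities could be multiplied by $\epsilon_j\rho^j$ and summed, with absolute convergence. By (9), this would give
$$
0<|x(0)|^2\le\sum_j\epsilon_j\rho^jc_j=\int_0^\infty\big(Q^\top x-\Pi^\top w\big)\,dt=0.
$$
Hence $x$ is unbounded.

Taking $L=\tau+1+c^{-1}\ln N$ in (8) proves the theorem for large $N$. The remaining values $N\ge2$ are covered by Theorem 3, whose proof is independent. ∎

**Remark 4.1.** The limit $1/\gamma$ does not rely on discontinuous parameters. Let $\theta_b\gamma>1$. In Lemma 2, use a unit vector $\psi\in C_c^\infty(0,\tau)$, and take a smooth function $0\le\zeta\le1$ vanishing near zero, such that $\theta_b\|\zeta\,\mathcal G^*\psi\|_2>1$. Build $\tilde\Pi$ from $\zeta\phi$ as $\Pi$ was built from $\phi$, and set $\Theta=\tilde\Pi Q^\top/(\Pi^\top\tilde\Pi)$.

Then (9) holds, and $|\Theta|\le|Q|/|\tilde\Pi|\le\theta_b$ for suitable $L$, large $N$, and $\rho$ near one. This $\Theta$ is smooth, and its derivatives have bounds that do not depend on the controller.

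## 5 Networks of Fixed Size

The constant in Theorem 2 depends on the plant. In this section, we obtain a bound that depends on neither the plant nor the delay.

**Theorem 3.** *If $N\ge2$, then $\gamma(\tau)\,\theta_N^*(\tau)\le90$. The same bound holds for $N=1$ if $g\ge0$ on $[0,\tau]$.*

Three lemmas precede the proof. The first shows that a single exponential detects a fixed fraction of $\gamma$.

**Lemma 3.** *There is $\lambda=\mu-\mathrm i\omega$, with $\mu>0$, such that $\chi(t):=\sqrt{2\mu}\,e^{-\lambda t}\mathbf 1_{t\ge0}$ satisfies*
$$
\|\mathcal G\chi\|_2>0.3\,\gamma,\qquad 2\mu\tau>0.09. \tag{10}
$$
*If $g\ge0$ on $[0,\tau]$, one can take $\omega=0$.*

*Proof.* Extend $g$ by zero to negative times. The formula $(\mathcal Gz)(\tau-t)=\int_0^\infty g(\tau-t-r)z(r)\,dr$ defines a Hankel operator of norm $\gamma$.

The reproducing kernel thesis of Bonsall [16], with the constant of Treil [17, Theorem 1.1], states that the norm of a Hankel operator on scalar $\mathcal H_2$ is at most $2\sqrt e$ times the supremum of the norms of its images of normalized reproducing kernels. Under the Cayley and Laplace transforms, these kernels are unimodular multiples of the functions $\chi$. Since $1/(2\sqrt e)>0.3$, the first inequality follows.

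The second follows from $\|\mathcal G\chi\|_2\le\gamma\|\chi\|_{\mathcal L_2(0,\tau)}\le\gamma\sqrt{2\mu\tau}$. If $g\ge0$ on $[0,\tau]$, then $|\mathcal G\chi|\le\mathcal G|\chi|$, so $\chi$ may be replaced by $|\chi|$. ∎

**Lemma 4.** *Fix a stabilizing controller and $x(0)\ne0$. There are $T\ge0$ and an admissible $\Theta|_{[0,T]}$ such that $x(T)\ne0$ and $x$ is bounded uniformly over all admissible continuations of $\Theta$.*

*Proof.* Otherwise, we could extend $\Theta$ successively to times $T_1<T_2<\cdots$ with $|x(T_j)|>j$. The resulting admissible $\Theta$ would make $x$ unbounded. ∎

Suppose that a stabilizing controller exists. Fix $\lambda$ from Lemma 3, move the time origin to the $T$ of Lemma 4, and multiply $x$, $v$ and $w$ by $e^{-\alpha t}$ with $\alpha>0$. This replaces $A_m$ by $A_m-\alpha I$, preserves (2), and gives
$$
x(0)\ne0,\qquad |x(t)|\le M_0e^{-\alpha t}\quad\text{for all admissible }\Theta. \tag{11}
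$$

We have $W=\nu(s)/\det(sI-A_m)$, where $\nu$ is the Hurwitz spectral factor of the polynomial $|\operatorname{adj}(\mathrm i\omega I-A_m)b|^2$. This polynomial has leading coefficient $|b|^2$ and no real zeros. Hence $g|_{[0,\tau]}$ and $\gamma$ depend continuously on $\alpha$, and (10) persists for small $\alpha$.

It therefore suffices to bound $\gamma\theta_b$ for the shifted plant under (2), (10) and (11), and then let $\alpha\to0$. We keep the same symbols for the shifted plant.

We now choose $\Theta$ at random. For a random signal $z$, write $[\![z]\!]:=(\mathbb E\|z\|_2^2)^{1/2}$. If $N\ge2$, put $x_c=x_1+\mathrm ix_2$, and define $v_c$ and $w_c$ likewise. If $N=1$, put $x_c=x$, $v_c=v$ and $w_c=w$.

**Lemma 5.** *Assume (2), (10) and (11). Let $(\mathcal F_j)_{j\ge0}$ be a filtration with $\mathcal F_0$ trivial. Let $0=t_0<t_1<\cdots$ be such that $t_j$ and $\Theta\mathbf 1_{[0,t_j]}$ are $\mathcal F_j$-measurable. Suppose that*
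$$
\chi*w_c=\sum_jM_j\,\chi(\cdot-t_j)+R, \tag{12}
$$
*where $M_j$ is $\mathcal F_{j+1}$-measurable, $\mathbb E[M_j\mid\mathcal F_j]=0$, and $\sum_j\mathbb E|M_j|^2<\infty$. Then*
$$
[\![\chi*x_c]\!]\ge\gamma\Big(0.3\big(\textstyle\sum_j\mathbb E|M_j|^2\big)^{1/2}-[\![R]\!]\Big).
$$

*Proof.* Let $z=g*\chi*(v_c+w_c)$. Then $Uz$ differs from $\chi*x_c$ by the deterministic signal $\chi*e^{A_m\cdot}x_c(0)$. The stable proper filter $Wb^*(sI-A_m)$ is a left inverse of $U$, so (11) gives $[\![z]\!]<\infty$.

Put $\Delta_j=\mathbb E[\,\cdot\mid\mathcal F_{j+1}]-\mathbb E[\,\cdot\mid\mathcal F_j]$. Since $U$ is an isometry and martingale differences are orthogonal,
$$
[\![\chi*x_c]\!]^2\ge[\![z-\mathbb Ez]\!]^2\ge\sum_j[\![\Delta_jz]\!]^2.
$$
The signal $\Delta_j(\chi*w_c)=M_j\chi(\cdot-t_j)+\Delta_jR$ vanishes before $t_j$. By (2), the contribution of $v_c$ to $z$ is $\mathcal F_j$-measurable on $[0,t_j+\tau]$. On that interval, therefore, $\Delta_jz=g*\Delta_j(\chi*w_c)$. It follows from (3) and (10) that
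$$
\|\Delta_jz\|_2\ge0.3\,\gamma|M_j|-\gamma\|\Delta_jR\|_2.
$$
Minkowski's inequality and the bound $\sum_j[\![\Delta_jR]\!]^2\le[\![R]\!]^2$ complete the proof. ∎

*Proof of Theorem 3.* Assume (2), (10) and (11). Let $\delta=0.15^2/(2\mu)$, so that $\delta<\tau$, and let $t_j=j\delta$. On $[t_j,t_{j+1})$, use
$$
\Theta(t)=\epsilon_j\theta_b\,(\cos\omega t,\ \sin\omega t,\ 0,\dots,0)^\top\,\frac{x(t)^\top}{|x(t)|},\qquad\epsilon_j=\pm1,
$$
with $\Theta=0$ when $x=0$. If $N=1$, then $\omega=0$ and the first vector is the scalar $1$. In either case, $w_c=\epsilon_j\theta_b|x|e^{\mathrm i\omega t}$.

The input $v$ on this interval is fixed by the past, and the resulting differential equation is Lipschitz in $x$. Each sign thus yields a unique trajectory, and with it a value $a_j^\pm$ of
$$
a_j:=\int_{t_j}^{t_{j+1}}e^{\mu(t-t_j)}|x(t)|\,dt.
$$
If one of these values is zero, both are, by uniqueness. In that case choose either sign. Otherwise, choose $\epsilon_j=\pm1$ with conditional probability $a_j^\mp/(a_j^++a_j^-)$.

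Let $\mathcal F_j$ be generated by the earlier signs. Then $M_j:=\epsilon_j\theta_ba_je^{\mathrm i\omega t_j}$ has conditional mean zero. By (11), $S^2:=\sum_j\mathbb Ea_j^2$ is positive and finite.

After time $t_{j+1}$, the $j$th interval contributes exactly $M_j\chi(t-t_j)$ to $\chi*w_c$. Within the interval, its contribution differs from this by at most $\sqrt{2\mu}\,\theta_ba_j$. Hence (12) holds with
$$
[\![R]\!]\le\sqrt{2\mu\delta}\,\theta_bS=0.15\,\theta_bS,
$$
and Lemma 5 gives $[\![\chi*x_c]\!]\ge0.15\,\gamma\theta_bS$.

On the other hand, $|\chi*x_c|\le\sum_ja_j|\chi(\cdot-t_j)|$. The Gram matrix of the functions $|\chi(\cdot-t_j)|$ has entries $e^{-\mu\delta|j-j'|}$, and its row sums are at most $\coth(\mu\delta/2)<178$. Thus $[\![\chi*x_c]\!]\le\sqrt{178}\,S$. Together, the two bounds give $\gamma\theta_b\le\sqrt{178}/0.15<90$. ∎

## 6 A Single Plant

With only one real input, the rotating signal of Section 5 is unavailable. The next theorem covers every single plant, at the price of a dependence on the overshoot.

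**Theorem 4.** *There is a universal constant $C$ such that $\gamma(\tau)\,\theta_1^*(\tau)\le C\kappa^2$. One may take $C=6\cdot10^8$.*

The proof distinguishes two cases, according to the size of
$$
m:=\max_{\operatorname{Re}s\ge4/\tau}|H(s)|.
$$
When $m$ is comparable to $\gamma$, a constant parameter creates a fast unstable mode, and we use the standard device of two trajectories that the controller cannot yet distinguish. When $m$ is small, we use Lemma 5. Throughout this section, $N=1$ and $\Theta=\theta^\top$.

**Lemma 6.** *Let $T$ be a nonzero linear map from $\mathbb R^n$ to a Euclidean space. Suppose that finitely many vectors $\vartheta_0,\vartheta_1,\dots$ of norm at most $\theta_b$ satisfy $T(A_m+b\vartheta_k^\top)=L_kT$ for linear maps $L_k$. If, for some $r\in(0,\tau/2]$ and $\rho>1$,*
$$
\max_k\big|(e^{L_kr}-e^{L_0r})e^{L_0(\tau-2r)}\zeta\big|\ge2\rho|\zeta|\quad\text{for all }\zeta, \tag{13}
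$$
*then no controller is stabilizing.*

*Proof.* Let $z=Tx$ and $t_j=j(\tau-r)$. At stage $j$, we use one of the $\vartheta_k$ on $[t_j,t_j+r)$ and then $\vartheta_0$ until $t_{j+1}$. Given the earlier choices, let $z_j^k$ be the value of $z(t_j+r)$ under choice $k$, and put $D_j=\max_k|z_j^k-z_j^0|$. If $Tx(0)\ne0$, then $D_0>0$ by (13), since $v=0$ on $[0,r]$.

Let $k^*$ attain $D_j$, and put $\zeta=z_j^{k^*}-z_j^0$. Since $t_{j+1}+r=t_j+\tau$, the choices at stages $j$ and $j+1$ do not affect $v$ before time $t_{j+1}+r$. Changing the choice at stage $j$ from $0$ to $k^*$ therefore changes $z_{j+1}^k-z_{j+1}^0$ by exactly the vector in (13). One of these two choices gives $D_{j+1}\ge\rho D_j$, and we make that choice. Then $D_j\to\infty$.

Suppose that $k'$ is the actual choice at stage $j$. On $[t_j,t_j+r]$, the difference $d$ between the trajectory under choice $k$ and the actual trajectory solves $\dot d=L_kd+(L_k-L_{k'})z$, with $d(t_j)=0$. So $D_j$ is at most a fixed multiple of $\sup|z|$, and $z$ is unbounded. ∎

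**Lemma 7.** *We have $\theta_1^*(\tau)\le12\kappa^2/m$.*

*Proof.* We use the resolvent bound $|(sI-A_m)^{-1}|\le\kappa/\operatorname{Re}s$. The first step is to find $s\in\mathbb C$ and a real vector $\vartheta_0$ with
$$
\operatorname{Re}s\ge4/\tau,\qquad\vartheta_0^\top H(s)=1,\qquad|\vartheta_0|\le6\kappa/m. \tag{14}
$$
Let $m$ be attained at $s_0=\beta_0+\mathrm i\omega_0$, with $\omega_0\ge0$. If $\omega_0=0$, take $s=s_0$ and $\vartheta_0=H(s_0)/m^2$.

Otherwise, put $\Lambda=(\beta_0I-A_m)/\omega_0$ and $\xi=-\operatorname{Im}H(s_0)$. The real and imaginary parts of $(s_0I-A_m)H(s_0)=b$ give
$$
\operatorname{Re}H(s_0)=\Lambda\xi,\qquad(\Lambda^2+I)\xi=b/\omega_0.
$$
Write $\Lambda\xi=\nu\xi+d$, with $\nu$ real and $d\perp\xi$. Let $s_1=\beta_0+\omega_0$ and $E=(I+\Lambda)^{-1}$. Then $|E|\le\kappa$ and $H(s_1)=(\Lambda-I)\xi+2E\xi$. Since $(1+\nu)E\xi=\xi-Ed$, we obtain
$$
(1+\nu)H(s_1)=(1+\nu^2)\xi+(1+\nu)d-2Ed.
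$$
Using $|1+\nu|\le\sqrt{2(1+\nu^2)}$, we find
$$
m\le\sqrt{1+\nu^2}\,|\xi|+|d|\le\sqrt2\,|H(s_1)|+(1+\sqrt2+2\kappa)|d|\le6\kappa\max\{|H(s_1)|,|d|\}.
$$
Thus (14) holds with either $(s,\vartheta_0)=(s_0,\,d/|d|^2)$ or $(s,\vartheta_0)=(s_1,\,H(s_1)/|H(s_1)|^2)$.

Now put $\beta=\operatorname{Re}s$ and $\ell^\top=\vartheta_0^\top(sI-A_m)^{-1}$. Then $\ell^\top b=1$ and $\beta|\ell|\le\kappa|\vartheta_0|$. Define
$$
Tx=\ell^\top x\in\mathbb C,\qquad\vartheta_1=\vartheta_0+\beta\operatorname{Re}\ell,\qquad\vartheta_2=\vartheta_0+\beta\operatorname{Im}\ell.
$$
All three parameter vectors have norm at most $12\kappa^2/m$. The maps of Lemma 6 are
$$
L_0z=sz,\qquad L_1z=sz+\beta\operatorname{Re}z,\qquad L_2z=sz+\beta\operatorname{Im}z.
$$

Take $r=1/(4\beta)\le\tau/16$, and expand $(e^{L_kr}-e^{L_0r})\zeta$ by repeated variation of constants. The first-order terms are
$$
I_1=\beta\int_0^re^{s(r-t)}\operatorname{Re}(e^{st}\zeta)\,dt,\qquad
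I_2=\beta\int_0^re^{s(r-t)}\operatorname{Im}(e^{st}\zeta)\,dt.
$$
They satisfy $I_1+\mathrm iI_2=\frac14e^{sr}\zeta$, so one of them has modulus at least $\frac18e^{\beta r}|\zeta|$. Each remainder is at most $(e^{1/4}-\frac54)e^{\beta r}|\zeta|\le0.035\,e^{\beta r}|\zeta|$. The left side of (13) is therefore at least
$$
0.09\,e^{\beta(\tau-r)}|\zeta|\ge0.09\,e^{3.75}|\zeta|\ge3|\zeta|.
$$
Lemma 6 applies whenever $\theta_b\ge12\kappa^2/m$. ∎

**Lemma 8.** *If a stabilizing controller exists and $\theta_bm\le5\cdot10^{-5}$, then $\gamma\theta_b\le2400$.*

*Proof.* The shift in Section 5 does not increase $m$, so we may assume (2), (10) and (11). Let $\delta=0.04^2/(2\mu)$, which is less than $\tau/50$.

Take independent random variables $l_j$, uniform on $(0,\delta)$, and independent fair signs $\epsilon_j$, also independent of the $l_j$. Put $t_0=0$ and $t_{j+1}=t_j+l_j$. Let $\mathcal F_j$ be generated by the variables with index less than $j$. In this proof, $\|\cdot\|$ is the norm of $\mathcal L_2(0,\delta)$.

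*Local responses.* For $|\vartheta|\le\theta_b$, let $x_j^\vartheta(t)$, $0\le t\le\delta$, be the state at time $t_j+t$ if $\theta$ is held at $\vartheta$ from $t_j$ onward. By (2), it is $\mathcal F_j$-measurable. Put $Z_j^\vartheta=\chi*x_j^\vartheta$. Then
$$
Z_j^\vartheta=Z_j^0+h*(\vartheta^\top Z_j^\vartheta). \tag{15}
$$
By (11), and because $\sum_j\mathbb Ee^{-2\alpha t_j}<\infty$, the quantity $S^2:=\sum_j\mathbb E\|Z_j^0\|^2$ is positive and finite.

Exponential weighting shows that $\|h*y\|\le e^{4\delta/\tau}m\|y\|\le2m\|y\|$ for scalar $y$. Let $T_k(t)$ be the tensor whose entries are the convolutions of $k$ components of $h$ with one component of $Z_j^0$. In the Euclidean tensor norm, $\|T_k\|\le(2m)^k\|Z_j^0\|$.

The $k$th term of the Neumann series for (15) is a contraction of $T_k$ with $k$ copies of $\vartheta$. Hence the $\mathcal F_j$-measurable function $D_j:=\sum_{k\ge1}\theta_b^k|T_k|$ satisfies
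$$
|Z_j^\vartheta(t)-Z_j^0(t)|\le D_j(t)\ \text{ for all }|\vartheta|\le\theta_b,\qquad\|D_j\|\le2\cdot10^{-4}\|Z_j^0\|. \tag{16}
$$

*Joining the intervals.* Let $F_j$ be $\mathcal F_{j+1}$-measurable continuous functions on $[0,\delta]$ that vanish at zero. Define $y=\mathcal T(F_j)$ by $y(0)=0$ and
$$
y(t_j+t)=e^{-\lambda t}y(t_j)+F_j(t),\qquad0\le t\le l_j.
$$
We claim that, if $|F_j|\le B_j$ with $B_j$ an $\mathcal F_j$-measurable function, then
$$
[\![\mathcal T(F_j)]\!]\le3000\Big(\sum_j\mathbb E\|B_j\|^2\Big)^{1/2}. \tag{17}
$$
To see this, put $n_j^2=\mathbb E|y(t_j)|^2$, $\beta_j^2=\mathbb E\|B_j\|^2$, and
$$
\rho^2=\mathbb Ee^{-2\mu l_j}=\frac{1-e^{-0.0016}}{0.0016}.
$$
Since $l_j$ is uniform and independent of $\mathcal F_j$, we have $n_{j+1}\le\rho n_j+\delta^{-1/2}\beta_j$. Hence
$$
[\![y]\!]\le\sqrt\delta\,\|(n_j)\|_{\ell_2}+\|(\beta_j)\|_{\ell_2}\le\Big(\frac1{1-\rho}+1\Big)\|(\beta_j)\|_{\ell_2}.
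$$
The factor is less than $3000$, which proves (17).

*Choice of the parameter.* Normalize the longer of the real and imaginary parts of $Z_j^0(l_j)$ to a real unit vector $d_j$, using a fixed unit vector if both vanish. Then $|d_j^\top Z_j^0(l_j)|\ge|Z_j^0(l_j)|/\sqrt2$. On $[t_j,t_{j+1})$, use $\theta=\vartheta_j:=\epsilon_j\theta_bd_j$.

We have $\chi*x=\mathcal T(Z_j^{\vartheta_j})$, so (16) and (17) give $[\![\chi*x]\!]\le6000\,S$.

The variable $M_j:=\vartheta_j^\top Z_j^0(l_j)/\chi(l_j)$ has conditional mean zero. Since $l_j$ is uniform, $\sum_j\mathbb E|M_j|^2$ is finite and
$$
0.3\Big(\sum_j\mathbb E|M_j|^2\Big)^{1/2}\ge\frac{0.3\,\theta_bS}{\sqrt2\,\sqrt{2\mu\delta}}\ge5.3\,\theta_bS.
$$
Moreover,
$$
\chi*w=\mathcal T(\vartheta_j^\top Z_j^0)+\mathcal T\big(\vartheta_j^\top(Z_j^{\vartheta_j}-Z_j^0)\big).
$$
By (16) and (17), the second term has norm at most $0.6\,\theta_bS$. At time $t_j+t$, with $0\le t<l_j$, the first term differs from $\sum_{j'}M_{j'}\chi(\cdot-t_{j'})$ by $\vartheta_j^\top Z_j^0(t)-M_j\chi(t)$. This difference has norm at most $(1+e^{\mu\delta})\theta_bS\le2.1\,\theta_bS$.

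Thus (12) holds with $[\![R]\!]\le2.7\,\theta_bS$. Lemma 5 gives $6000\,S\ge2.6\,\gamma\theta_bS$, and the lemma follows. ∎

*Proof of Theorem 4.* If $m\ge2\cdot10^{-8}\gamma$, Lemma 7 gives $\gamma\theta_1^*\le6\cdot10^8\kappa^2$. Otherwise, the value $\theta_b=2500/\gamma$ satisfies $\theta_bm<5\cdot10^{-5}$. By Lemma 8, it admits no stabilizing controller, so $\gamma\theta_1^*\le2500$. ∎

## 7 Numerical Examples

For specific plants, Lemma 6 gives much tighter bounds than the universal constants do.

### 7.1 First-order plant

Let $A_m=-a$ and $b=1$, with $\theta_b>a>0$. Then $W=H$. The number $1/\theta_b$ is a singular value of $\mathcal G$ exactly when
$$
\ddot y+(\theta_b^2-a^2)y=0,\qquad y(0)=0,\qquad\dot y(\tau)+ay(\tau)=0
$$
has a nonzero solution. Since $\gamma(\tau)$ increases continuously from zero, $\theta_b\gamma(\tau)<1$ is equivalent to
$$
\tau<\underline\tau:=\frac{\arccos(-a/\theta_b)}{\sqrt{\theta_b^2-a^2}}. \tag{18}
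$$
By Theorems 1 and 2, every network is stabilizable below this delay, and every sufficiently large network fails to be stabilizable above it.

For $N=1$, apply Lemma 6 with $\vartheta_0=\theta_b$ and $\vartheta_1=-\theta_b$. With $\beta=\theta_b-a$, condition (13) becomes $e^{\beta(\tau-r)}(1-e^{-2\theta_br})>2$. The choice $r=(2\theta_b)^{-1}\ln(1+2\theta_b/\beta)$ excludes stabilization when
$$
\tau>\bar\tau:=\frac1{2\theta_b}\ln\Big(1+\frac{2\theta_b}\beta\Big)+\frac1\beta\ln\Big(2+\frac\beta{\theta_b}\Big).
$$
The requirement $r\le\tau/2$ holds because $\beta r\le\frac12\ln3<\ln2$. As $a/\theta_b\to0$,
$$
\theta_b\underline\tau\to\frac\pi2\approx1.571,\qquad\theta_b\bar\tau\to\frac32\ln3\approx1.648.
$$
In this limit, no causal controller extends the delay range of the linear compensator by as much as five percent.

For comparison, the transfer function in the $\mathcal L_1$ condition of [1] has impulse response $e^{-at}$ on $[0,\tau]$, whatever the filter. That condition therefore requires $\theta_b(1-e^{-a\tau})<a$, whose threshold tends to $\theta_b\tau=1$.

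### 7.2 Second-order plant

The example in [1] has
$$
A_m=\begin{pmatrix}0&1\\-1&-1.4\end{pmatrix},\qquad b=\begin{pmatrix}0\\1\end{pmatrix},\qquad\theta_b=2.
$$
The delays certified there for $\hat\tau=\tau$ range from $0.212$ to $0.233$, depending on the bandwidth.

Here $W(s)=(s+1)/(s^2+1.4s+1)$. With $\nu=\sqrt{0.51}$,
$$
g(t)=e^{-0.7t}\Big(\cos\nu t+\frac{0.3}\nu\sin\nu t\Big),
$$
so $0\le g(t)\le e^{-0.4t}$ on $[0,2]$. Comparison with (18) for $a=0.4$ shows that each delay $\tau\le0.90$ can be compensated by (5) with a suitable filter.

In the other direction, apply Lemma 6 with $Tx=x^{(1)}+x^{(2)}$, the sum of the two components, and with $\vartheta_0=(1.68,\,1.08)^\top$ and $\vartheta_1=-(1.08,\,1.68)^\top$. Then $L_0=0.68$ and $L_1=-2.08$. For $r=0.6$ and $\tau=1.94$, the factor in (13) is $e^{0.9112}(1-e^{-1.656})>2$. The critical delay over all causal controllers therefore lies between $0.90$ and $1.94$.

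## 8 Conclusion

For the plant of [1] with no restriction on the rate of parameter variation, the tolerable uncertainty is governed by the finite-horizon gain $\gamma(\tau)$. A linear compensator approaches $1/\gamma(\tau)$. No deterministic causal controller improves on this value in the limit of large networks. The possible improvement is at most a factor of $90$ for two or more coupled plants, and at most $C\kappa^2$ for a single plant.

The exact value of $\theta_N^*(\tau)$ for fixed $N$ is not determined here, and the constants in Theorems 3 and 4 have not been optimized. We do not know whether the convergence in Theorem 2 is uniform over plants and delays. Finally, the results concern stability. They do not assert that the tracking error remains small as the limit is approached.
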